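\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Maj}{\mathsf{Maj}}
\newcommand{\Fix}{\mathsf{Fix}}

\title{Nearly Tight Bounds on Approximation of Self-Bounding Functions\\ by DNF Formulas and Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well self-bounding functions can be approximated, over the uniform distribution on the hypercube, by functions whose values have short certificates. A Boolean function is $k$-self-bounding if each of its $1$-inputs has at most $k$ sensitive coordinates. Feldman, Kothari and Vondr\'ak observed that every $k$-DNF has this property and raised the question of a converse. A converse holds for monotone functions (Nisan) and, with a polynomial loss, when the $0$-inputs also have low sensitivity (Huang).

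Our main result is that in general the converse fails exponentially, even on average. We construct Boolean $k$-self-bounding functions for which agreement on $51\%$ of the inputs requires DNF width $2^{\Omega(k)}$ and doubly exponential DNF size. For error of order $1/k$ the width must be $\Omega(2^k/k)$. For every constant depth $d$ we prove a circuit size lower bound of $\exp(\exp(k^{\Omega(1/d)}))$. The width bounds hold even for fractional certificates, for which we give an upper bound of $O(k2^k/\eps)$ that is nearly tight in each parameter. The worst-case DNF width for error $\eps$ is $(2^k/\eps)^{\Theta(1)}$. For real-valued $a$-self-bounding functions, including monotone ones, certificates of weight $2^{\tilde\Theta(a/\eps)}$ are needed, so they are essentially no shorter than those given by the known approximation by juntas.
\end{abstract}

\section{Introduction}

We consider approximation of self-bounding functions in $\ell_1$ distance over the uniform distribution on $\zo^n$. A function $f$ is $a$-self-bounding if at every point $x$ the decreases of $f$ along the $n$ edges at $x$ add up to at most $af(x)$. The condition comes from the study of concentration of measure \cite{BLM00}. Its standard examples are XOS functions, non-negative submodular functions, functions with small certificates in the sense of Talagrand, and DNF formulas of small width. These examples share a stronger property. At each point $x$ there is a small set of coordinates, possibly weighted, such that $f$ cannot fall much below $f(x)$ while those coordinates are kept fixed.

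Feldman, Kothari and Vondr\'ak \cite{FKV17} proved that every $a$-self-bounding function with range $[0,1]$ is $\eps$-close to a polynomial of degree $\tilde O(a/\eps)$ in $2^{\tilde O(a/\eps)}$ variables, and that neither number can be reduced much. Their lower bounds come from XOS functions and rescaled DNF formulas, all of which have short certificates. This leaves room for a stronger structure theorem, stating that every self-bounding function is close to one with certificates of size $\mathrm{poly}(a/\eps)$.

The question is sharpest for Boolean functions, where being $k$-self-bounding means having $1$-sensitivity at most $k$. Remark~5.2 of \cite{FKV17} asks whether such functions are $k$-DNFs. It notes that monotone ones are \cite{Nis91}, and that for non-monotone ones there is a quadratic gap. Since then, Huang \cite{Hua19} has shown that a function of sensitivity $k$ on \emph{all} inputs is a DNF of width $\mathrm{poly}(k)$. An exact one-sided version of his theorem is impossible, because the complement of the Hamming code of length $n$ has $1$-sensitivity one and needs width $\Omega(n)$. However, that function is $\frac1{n+1}$-close to a constant. We therefore ask whether every Boolean $k$-self-bounding function is $\eps$-close to a DNF of width $\mathrm{poly}(k/\eps)$.

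\subsection{Our results}

We answer this question in the negative and determine the correct width up to a polynomial. Our bounds use a measure that covers all of the examples above. A function has \emph{certificate weight} at most $K$ if it is a maximum of affine functions $c_0+\sum_{i\ge1} c_ix_i$ with $\sum_{i\ge1}|c_i|\le K$. A DNF of width $K$ has certificate weight at most $K$, and an XOS function with range $[0,1]$ has certificate weight at most $1$ (see Sec.~\ref{sec:prelims}).

\paragraph{Lower bounds:} Our main result is the following.

\begin{theorem}\label{th:lower}
In each of the following settings there is a Boolean $k$-self-bounding function $f$ with the stated property.
\begin{enumerate}
\item[(i)] Let $1\le u<k/2$ be an integer. Every $g$ of certificate weight at most $2^{k-3}/\sum_{i\le u}\binom ki$ satisfies $\|f-g\|_1\ge \frac{u}{16(k+1)}$.
\item[(ii)] Let $\delta\in(0,1/2)$, and let $k$ be sufficiently large in terms of $\delta$. If $g$ or $1-g$ has certificate weight at most $2^{ck}$, then $\|f-g\|_1\ge \frac12-\delta$. Here $c>0$ depends only on $\delta$.
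\item[(iii)] Let $\eps\in(0,1/16]$. Every $g$ of certificate weight at most $k/(64\eps)$ satisfies $\|f-g\|_1>\eps$.
\end{enumerate}
\end{theorem}

With $u=1$, part (i) shows that error $1/(32k)$ requires DNF width $\Omega(2^k/k)$. For a small fixed error $\eps$ and $k\to\infty$ it gives width $2^{(1-O(\eps\log(1/\eps)))k}$. Part (ii) implies that a constant advantage over guessing requires a DNF or CNF of size $2^{2^{\Omega(k)}}$ (Cor.~\ref{cor:size}).

The construction for (i) and (ii) starts from a function of exponentially many rare events. Such a function can have low average sensitivity, but it is very sensitive at inputs where many of the events are about to occur. We surround each event by a thin layer of inputs, which we call a \emph{guard}, and set the function to $1$ whenever any guard is present. A $1$-input can then become a $0$-input only by leaving its last guard.

The same idea can be applied through several levels of a formula, provided that each gate tolerates logarithmically many guards among its inputs. This shows that no constant depth allows approximation by circuits of size $2^{\mathrm{poly}(k)}$.

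\begin{theorem}\label{th:ac0}
For every $d\ge2$ there is $c_d>0$ such that for infinitely many $k$ the following holds. Some Boolean $k$-self-bounding function agrees with every depth-$d$ circuit of size at most
$$2^{2^{c_dk^{1/(3d+5)}}}$$
on at most a $\frac12+o(1)$ fraction of the inputs, as $k\to\infty$.
\end{theorem}

By Nisan's theorem these Boolean examples cannot be monotone. For real-valued functions monotonicity does not help.

\begin{theorem}\label{th:monotone}
For every $a\ge1$ and $\eps\in(0,1/200]$ there is a monotone $a$-self-bounding function $f$ with range $[0,1]$ such that every $g$ of certificate weight at most $\eps\cdot 2^{\lfloor a/(100\eps)\rfloor}$ satisfies $\|f-g\|_1>\eps$.
\end{theorem}

A $[0,1]$-valued function of $J$ variables has certificate weight at most $J$. Hence the bound $2^{O((a/\eps)\log(1/\eps))}$ of \cite[Thm.~1.1]{FKV17} remains optimal, up to the logarithm in the exponent, even if each point may choose its own weighted set of variables.

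\paragraph{Structural results:} For Boolean functions our lower bounds are close to the truth.

\begin{theorem}\label{th:upper}
Let $f$ be a Boolean $k$-self-bounding function and $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a function $g$ of certificate weight at most $k2^{k+1}/\eps$ with $f\le g\le 1$ and $\|f-g\|_1\le\eps$.
\item[(ii)] There is a decision tree $h$ of depth at most $k4^k/\eps^2$ with $f\le h$ and $\|f-h\|_1\le\eps$.
\end{enumerate}
\end{theorem}

Thus for $k\ge3$ the worst-case certificate weight needed for error $1/(32k)$ lies between $2^k/(8(k+1))$ and $64k^22^k$. For fixed $k$ it is $\Theta(1/\eps)$. The worst-case DNF width is $(2^k/\eps)^{\Theta(1)}$ for all $\eps$ below an absolute constant. We do not determine the exact exponent for DNF width, where the dependence on $k$ lies between about $2^k$ and $4^k$. We also leave open whether the product of $2^k$ and $1/\eps$ is needed in part (i).

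\subsection{Related work}

A Boolean $k$-self-bounding function has average sensitivity at most $2k$, so Friedgut's theorem \cite{Fri98} gives an approximating DNF of width $2^{O(k/\eps)}$. For the larger class of functions of low average sensitivity, O'Donnell and Wimmer \cite{OW07} proved a doubly exponential lower bound on the size of approximating DNFs. Rossman, Servedio and Tan \cite{RST15} ruled out efficient approximation in every constant depth. These are the closest earlier results. Their hard functions are monotone, and so by Nisan's theorem their $1$-sensitivity is as large as their DNF width. Our contribution is to obtain such hardness under a sensitivity bound that holds at \emph{every} $1$-input. We are not aware of an earlier superpolynomial width lower bound under this condition, for constant or inverse-polynomial error. Our analysis uses the planting argument of \cite{OW07} (see also \cite[Claim~6.1]{FM26}), and Theorem~\ref{th:ac0} uses the main theorem of \cite{RST15}.

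For exact computation, Ambainis et al.\ \cite{ABG14} proved $C_0\le 2^{s_1-1}s_0$, where $C_b$ and $s_b$ denote certificate complexity and sensitivity on $b$-inputs. Theorem~\ref{th:upper} makes no assumption on $s_0$. Ben-David, Hatami and Tal \cite{BHT17} gave a different way to lower the sensitivity on one side, which leads to a cubic gap between certificate complexity and sensitivity \cite{Pab26}. Their transformation requires unambiguous certificates and is aimed at worst-case hardness.

Feldman and Vondr\'ak \cite{FV15} used the Hamming code to construct self-bounding functions that are hard to approximate in $\ell_2$. Theorem~\ref{th:lower}(iii) is a simple variation on their idea. They also showed that some monotone self-bounding functions are not XOS, and Theorem~\ref{th:monotone} is an exponential, average-case form of that separation.

\section{Preliminaries}\label{sec:prelims}

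Unless stated otherwise, probabilities and expectations refer to the uniform measure $\mu$, and $\|f\|_1=\E[|f|]$. We write $|x|$ for the Hamming weight of $x$, and $x\oplus B$ for $x$ with the coordinates in $B$ flipped. The parameter $k$ is always a positive integer. Circuits have AND and OR gates of unbounded fan-in and have literals as inputs.

\subsection{Self-bounding functions}

\begin{definition}
A function $f:\zo^n\to[0,1]$ is $a$-self-bounding if for every $x$,
$$\sum_{i=1}^n\max\{f(x)-f(x\oplus\{i\}),\,0\}\le a f(x).$$
\end{definition}

The Lipschitz condition in the definition of \cite{FKV17} holds automatically for this range. For Boolean $f$, coordinate $i$ is \emph{sensitive} at $x$ if $f(x\oplus\{i\})\ne f(x)$. So $f$ is $k$-self-bounding exactly when every $1$-input has at most $k$ sensitive coordinates.

\subsection{Certificates}

For a subcube $Q$, let $\Fix(Q)$ be its set of fixed coordinates. We call $Q$ a \emph{$0$-certificate} of $f$, of length $|\Fix(Q)|$, if $f$ vanishes on $Q$.

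\begin{definition}
A function $g:\zo^n\to\RR$ has certificate weight at most $K$ if for every $x$ there is $w^x\in\RR_{\ge0}^n$ with $\sum_iw^x_i\le K$ such that
\begin{equation}\label{eq:cert}
g(y)\ge g(x)-\sum_{i:\,y_i\ne x_i}w^x_i\qquad\text{for all }y.
\end{equation}
\end{definition}

The right-hand side of \eqref{eq:cert} is affine in $y$, with coefficients $\pm w_i^x$. Conversely, if $g$ is a maximum of affine functions, we can take the absolute values of the coefficients of one that attains the maximum at $x$. So the definition agrees with the one in the introduction. For Boolean $g$ this is the fractional $1$-certificate complexity \cite{Aar08,Tal13}. The real-valued notion appears, for example, in \cite[App.~J]{GKT26}.

For a DNF we put weight $1$ on the variables of a satisfied term, if there is one. For a $[0,1]$-valued junta we put weight $1$ on all relevant variables. An XOS function is a maximum of linear functions with non-negative coefficients, so its certificate weight is at most its value at $(1,\dots,1)$.

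\section{Structural results}

In this section we prove Theorem~\ref{th:upper}. Fix a Boolean $k$-self-bounding function $f$ on $\zo^n$. Let $W=2^k/\eps$, and let $\cZ$ be the family of $0$-certificates of $f$ of length at most $W$.

\subsection{Short certificates for the value zero}

We first show that $\cZ$ covers most $0$-inputs. The proof is a counting version of Nisan's observation that minimal sensitive blocks are small \cite{Nis91}.

\begin{lemma}\label{lem:cover}
The set of $0$-inputs that lie in no member of $\cZ$ has measure at most $\eps$.
\end{lemma}
\begin{proof}
For a $0$-input $z$, let $M(z)$ be the family of inclusion-minimal sets $B$ with $f(z\oplus B)=1$. Choose one coordinate from each member of $M(z)$ and fix these coordinates as in $z$. The resulting subcube is a $0$-certificate of length at most $|M(z)|$ that contains $z$.

If $B\in M(z)$, then by minimality every $i\in B$ is sensitive at the $1$-input $y=z\oplus B$. The pair $(y,B)$ determines $z$, and each $y$ admits at most $2^k$ sets $B$. Therefore $\sum_z|M(z)|\le 2^k\cdot2^n$, and at most $\eps2^n$ inputs $z$ have $|M(z)|>W$.
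\end{proof}

Next we show that $0$-certificates must overlap. The argument is in the spirit of the bound of Kenyon and Kutin \cite{KK04} relating block sensitivity to certificates for the opposite value. For a $1$-input $y$ and a $0$-certificate $Q$, let $D_y(Q)\subseteq\Fix(Q)$ be the set of coordinates on which $y$ disagrees with $Q$. This set is non-empty. We say that $Q$ and $Q'$ are \emph{separated at $y$} if
$$D_y(Q)\cap\Fix(Q')=D_y(Q')\cap\Fix(Q)=\emptyset .$$
No certificate is separated from itself.

\begin{lemma}\label{lem:separated}
If the $0$-certificates $Q_1,\dots,Q_r$ are pairwise separated at a $1$-input $y$, then $r\le k$.
\end{lemma}
\begin{proof}
The sets $D_j=D_y(Q_j)$ are pairwise disjoint. Let $B$ be a maximal subset of $\bigcup_jD_j$ with $f(y\oplus B)=1$. If $D_j\subseteq B$, then $B\cap\Fix(Q_j)=D_j$ and so $y\oplus B\in Q_j$, which is impossible. Hence each $D_j$ has a coordinate outside $B$. By maximality, these $r$ coordinates are all sensitive at the $1$-input $y\oplus B$.
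\end{proof}

\subsection{Approximation by certificates and decision trees}

We will use the Motzkin--Straus theorem \cite{MS65} in the following form. If a graph has no clique on $k+1$ vertices, then two independent samples from any distribution on its vertices are adjacent with probability at most $1-1/k$.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
If $f\equiv0$ we take $g=h=0$. If $\cZ$ is empty, then $g=h=1$ works by Lemma~\ref{lem:cover}. Assume that neither case holds.

(i) Fix a $1$-input $y$. Let $\nu$ be the minimum of $\sum_iw_i$ over all $w\ge0$ such that $\sum_{i\in D_y(Q)}w_i\ge1$ for every $Q\in\cZ$, and let $w^y$ attain it. By linear programming duality there is a distribution on $\cZ$ with $\Pr[i\in D_y(Q)]\le1/\nu$ for every $i$. Two independent samples from this distribution fail to be separated at $y$ with probability at most $2W/\nu$. By Lemma~\ref{lem:separated} and the Motzkin--Straus theorem, this probability is at least $1/k$. So $\nu\le2kW$. Define
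$$g(x)=\max\Big\{0,\ \max_{y\in f^{-1}(1)}\Big(1-\sum_{i:\,x_i\ne y_i}w^y_i\Big)\Big\}.$$
Then $g$ has range $[0,1]$ and certificate weight at most $2kW$. It equals $1$ on $f^{-1}(1)$ and vanishes on every member of $\cZ$. Lemma~\ref{lem:cover} gives $\|f-g\|_1\le\eps$.

(ii) We adapt the standard construction of a decision tree from certificates (see \cite{BBC01}). The tree works in rounds. Let $R$ be the subcube determined by the answers so far. If $f$ vanishes on $R$, output $0$. Otherwise, if no member of $\cZ$ meets $R$, output $1$. In the remaining case every $Q\in\cZ$ that meets $R$ has a non-empty set $U(Q)$ of unqueried fixed coordinates. Choose a maximal family of such $Q$ whose sets $U(Q)$ are pairwise disjoint, and query all of these sets.

The chosen certificates are pairwise separated at any $1$-input in $R$. By Lemma~\ref{lem:separated}, a round therefore makes at most $kW$ queries. By maximality, it queries an element of $U(Q)$ for every $Q\in\cZ$ that meets $R$. So there are at most $W$ rounds of queries, and the depth is at most $kW^2$. The tree outputs $0$ only on $0$-inputs, and it outputs $0$ on every member of $\cZ$. Lemma~\ref{lem:cover} bounds its error.
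\end{proof}

\section{Lower bounds for approximation by certificates}

The lower bounds in this section use the following form of the planting argument of \cite{OW07}. We write $\E_X$ for the average over a set $X$.

\begin{lemma}\label{lem:coupling}
Let $X,X'\subseteq\zo^n$ be disjoint and non-empty. Suppose that the uniform distributions on $X$ and $X'$ have a coupling $(x,x')$ with $\Pr[x'_i\ne x_i\mid x]\le\beta$ for all $i$ and all $x\in X$. Then for every $f$ and every $g$ of certificate weight at most $K$,
$$\E\big[|f-g|\cdot\mathbf 1_{X\cup X'}\big]\ge\min\{\mu(X),\mu(X')\}\cdot\big(\E_Xf-\E_{X'}f-\beta K\big).$$
\end{lemma}
\begin{proof}
Averaging \eqref{eq:cert} over the coupling gives $\E_{X'}g\ge\E_Xg-\beta K$. Hence
$$\E_Xf-\E_{X'}f-\beta K\le\E_X|f-g|+\E_{X'}|f-g|.$$
Multiplying by the smaller of the two measures proves the claim.
\end{proof}

\subsection{The guard construction}

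Fix integers $0<t<k$ and $N\ge1$, and split the input into $N$ blocks of $k$ bits. We call a block \emph{light} if its weight is less than $t$, a \emph{guard} if its weight equals $t$, and \emph{heavy} otherwise. Define
\begin{equation}\label{eq:guard}
f(x)=\begin{cases}0&\text{if $x$ has no guard and an odd number of heavy blocks,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}
The function $f$ in \eqref{eq:guard} is $k$-self-bounding for every $N$.
\end{lemma}
\begin{proof}
Let $f(x)=1$. If $x$ has no guard, then flipping one bit either creates a guard or preserves the type of every block. In both cases the value remains $1$. If $x$ has a guard, then flipping a bit outside that block preserves the guard. So only the $k$ bits of that block can be sensitive.
\end{proof}

Let $q$ and $s$ be the probabilities that a block is heavy and that it is a guard, respectively. Let $X_j$ be the set of inputs with no guard and exactly $j$ heavy blocks, and put
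$$P_j=\mu(X_j)=\binom Njq^j(1-q-s)^{N-j}.$$
For $j<N$ and a uniform $x\in X_j$, replace a uniformly chosen light block by a uniformly chosen heavy string. The result is uniform on $X_{j+1}$. Given $x$, each coordinate changes with probability at most $1/(N-j)$. By Lemma~\ref{lem:coupling}, if $g$ has certificate weight at most $K$ and $j$ is even, then
\begin{equation}\label{eq:levels}
\E\big[|f-g|\cdot\mathbf 1_{X_j\cup X_{j+1}}\big]\ge\min\{P_j,P_{j+1}\}\Big(1-\frac K{N-j}\Big).
\end{equation}
If instead $1-g$ has certificate weight at most $K$, the same lemma applied to $1-f$ and $1-g$ gives \eqref{eq:levels} for odd $j$. It remains to choose $t$ and $N$.

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
Take $t=k-u$, so that $p:=q+s=2^{-k}\sum_{i\le u}\binom ki\le\frac12$. Since
$$\frac sq\le\binom ku\Big/\binom k{u-1}=\frac{k-u+1}u,$$
we have $q/p\ge u/(k+1)$. Take $N=\lfloor1/(2p)\rfloor\ge1/(4p)$. Then $P_0\ge1-Np\ge\frac12$ and
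$$P_1\ge \frac{Nq}2\ge\frac u{8(k+1)}.$$
The assumed bound on the certificate weight is $1/(8p)\le N/2$. Now apply \eqref{eq:levels} with $j=0$.
\end{proof}

To obtain error close to $1/2$ we move the threshold towards $k/2$. There a guard is much less likely than a heavy block, so a typical input can have many heavy blocks and no guard.

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii)]
Choose $\lambda\ge2$ so large that all the Poisson probabilities $p_j=e^{-\lambda}\lambda^j/j!$ are at most $\delta/3$. This sequence is unimodal, so $\sum_j|p_j-p_{j+1}|\le2\delta/3$. Summing either over all even $j$ or over all odd $j$, we get
\begin{equation}\label{eq:poisson}
\sum_j\min\{p_j,p_{j+1}\}=\frac12\sum_j\big(p_j+p_{j+1}-|p_j-p_{j+1}|\big)\ge\frac{1-p_0}2-\frac\delta3\ge\frac{1-\delta}2.
\end{equation}
Next choose $\gamma\in(0,1/4]$ with $e^{-8\gamma\lambda}\ge1-\delta$. Let $t=\lceil(\frac12+\gamma)k\rceil$ and $N=\lfloor\lambda/q\rfloor$, and let $k\to\infty$.

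Hoeffding's inequality gives $q+s\le e^{-2\gamma^2k}$. Hence $N\ge e^{2\gamma^2k}$ and $Nq\to\lambda$. For each fixed $i$ we have $\binom k{t+i}/\binom kt\to\rho^i$, where $\rho=\frac{1-2\gamma}{1+2\gamma}$. Therefore
$$\liminf_{k\to\infty}\frac qs\ge\sum_{i\ge1}\rho^i=\frac{1-2\gamma}{4\gamma}\ge\frac1{8\gamma}.$$
It follows that $\limsup N(q+s)\le\lambda(1+8\gamma)$, and so $\liminf P_j\ge e^{-8\gamma\lambda}p_j\ge(1-\delta)p_j$ for each fixed $j$.

Put $c=\gamma^2$ and $K=2^{ck}$, so that $K/N\to0$. The sets $X_j\cup X_{j+1}$ are disjoint for distinct $j$ of the same parity. Sum \eqref{eq:levels} over the $j\le J$ of the appropriate parity, and let first $k$ and then $J$ tend to infinity. By \eqref{eq:poisson}, the infimum of $\|f-g\|_1$ over admissible $g$ has limit inferior at least $(1-\delta)^2/2>\frac12-\delta$.
\end{proof}

\begin{corollary}\label{cor:size}
For the function $f$ of Theorem~\ref{th:lower}(ii), every DNF with at most $\delta2^{2^{ck}}$ terms has error at least $\frac12-2\delta$. The same holds for every CNF with at most that many clauses.
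\end{corollary}
\begin{proof}
Deleting all terms or clauses of width greater than $2^{ck}$ changes the formula on at most a $\delta$ fraction of the inputs. Apply Theorem~\ref{th:lower}(ii) to what remains.
\end{proof}

\subsection{Dependence on the error}

As in \cite{FV15}, we use the Hamming code to lower the sensitivity on one side.

\begin{proof}[Proof of Theorem~\ref{th:lower}(iii)]
Choose $r\ge2$ with $2^{-r-3}<\eps\le2^{-r-2}$. The input has one block of $k$ bits for each non-zero $v\in\mathbb F_2^r$. Let $\sigma(x)\in\mathbb F_2^r$ be the sum of those $v$ whose blocks have odd weight, and let $f(x)=1$ exactly when $\sigma(x)\ne0$. At a $1$-input only the block indexed by $\sigma(x)$ is sensitive, so $f$ is $k$-self-bounding.

Given a uniform $1$-input $x$, choose one of the $2^{r-1}-1$ disjoint pairs $\{v,v+\sigma(x)\}$ of non-zero vectors uniformly at random. Flip a uniformly random bit in each of the two blocks to obtain $x'$. Then $\sigma(x')=0$. The map $\sigma$ is linear and the distribution of the flips depends only on $\sigma(x)$, so $x'$ is uniform on $f^{-1}(0)$. This set has measure $2^{-r}$. Given $x$, each bit is flipped with probability at most $\beta=2^{2-r}/k$. For $K\le k/(64\eps)\le k2^{r-3}$, Lemma~\ref{lem:coupling} gives $\|f-g\|_1\ge2^{-r-1}>\eps$.
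\end{proof}

\begin{remark}
The polynomial dependence on $1/\eps$ in Theorem~\ref{th:upper} cannot be achieved by juntas. Take $k=1$ above, add a new variable $y_x$ for each $x$ with $\sigma(x)=0$, and change the value at such $x$ to $y_x$. The function remains $1$-self-bounding. There are $2^{2^r-1-r}$ new variables, and any function that ignores half of them has error at least $2^{-r-2}$.
\end{remark}

\subsection{Monotone real-valued functions}

Here we replace guards by a gradual penalty for blocks that are close to being all zero.

\begin{proof}[Proof of Theorem~\ref{th:monotone}]
Let $m=\lfloor a/(100\eps)\rfloor\ge\max\{2,a\}$ and $\theta=a/(4m)$, so that $25\eps\le\theta\le1/4$. Split the input into $N=2^{m-2}$ blocks $x^1,\dots,x^N$ of $m$ bits. Define
$$\omega(r)=\frac{r!}{(2m)^r},\qquad Z(x)=\sum_{j=1}^N\omega(|x^j|),\qquad f(x)=1-\theta\min\{Z(x),1\}.$$
Since $\omega$ is decreasing on $\{0,\dots,m\}$, the function $f$ is monotone. If $Z(x)\ge1$, then $f$ takes its minimum value at $x$ and has no decreases there. If $Z(x)<1$, we use the identity $r\,\omega(r-1)=2m\,\omega(r)$. It shows that the decreases at $x$ add up to at most
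$$\theta\sum_{j:\,|x^j|\ge1}|x^j|\,\omega(|x^j|-1)\le2m\theta Z(x)\le\frac a2\le af(x).$$
So $f$ is $a$-self-bounding.

Let $X$ be the set of inputs with no all-zero block, and $X'$ the set of inputs with exactly one. Then $\mu(X)\ge3/4$ and $\mu(X')\ge3/16$. Setting a random block to zero couples the uniform distributions on these sets with $\beta=1/N$. On $X'$ we have $f=1-\theta$. Conditioning a block on being non-zero excludes the largest value of $\omega$, and therefore
$$\E_XZ\le\E Z=N2^{-m}\sum_{r=0}^m\binom mr\frac{r!}{(2m)^r}\le\frac14\sum_{r\ge0}2^{-r}=\frac12.$$
Hence $\E_Xf-\E_{X'}f\ge\theta/2$. For $K\le\eps2^m\le\theta N/4$, Lemma~\ref{lem:coupling} gives $\|f-g\|_1\ge\frac3{16}\cdot\frac\theta4>\eps$.
\end{proof}

\section{Lower bounds for constant-depth circuits}

In this section we show that every read-once formula of small depth becomes close to a Boolean self-bounding function when its variables are replaced by small majorities. For even $m$, let $\Maj_m$ be the majority of $m$ bits, with ties resolved by the first bit. Complementing the input complements the value of $\Maj_m$. We write $F\circ\Maj_m$ for the result of applying $F$ to the majorities of disjoint blocks.

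\begin{lemma}\label{lem:simulation}
Let $F$ be a read-once formula of depth $d\ge1$ on $n\ge2$ variables, and let $\eps\in(0,1/2]$. There are an even $m$ and a Boolean $k$-self-bounding function $f$ on $nm$ variables such that
$$\|f-F\circ\Maj_m\|_1\le\eps\qquad\text{and}\qquad k\le\frac{(C\log(n/\eps))^{3d}}{\eps^2},$$
where $C$ is an absolute constant.
\end{lemma}

Tied blocks will play the role of guards. A typical input now has many of them, so we cannot output $1$ whenever one is present. Instead each gate gives up after it has seen $T$ undetermined inputs. A logarithmic $T$ makes this unlikely and keeps the sensitivity small.

\begin{proof}
Put
$$\tau=\frac\eps{2n},\qquad L=\ln\frac1\tau,\qquad T=\Big\lceil\log_2\frac1\tau\Big\rceil+2,$$
and let $m$ be the least even integer with $m\ge4(3L+4)^{2d}/\eps^2$.

\medskip\noindent\emph{Pruning.}
For a node $v$, let $\pi_v$ be the probability that it evaluates to $1$. While some gate has $\pi_v\notin[\tau,1-\tau]$, replace it by its more likely value and simplify the formula. Each step removes a leaf and changes the output with probability at most $\tau$. The total change is therefore at most $\eps/2$. If the formula becomes constant, we take $f$ to be that constant. Otherwise we may assume that $\pi_v\in[\tau,1-\tau]$ for all $v$, and it suffices to achieve error $\eps/2$.

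\medskip\noindent\emph{Construction.}
We give each node a value $V_v(x)\in\{0,1,*\}$. A leaf gets $*$ if its block has weight exactly $m/2$. Otherwise it gets the value of its literal on the majority of the block. An AND gate scans its children in a fixed order.
\begin{itemize}
\item On seeing a $0$, it stops and outputs $0$.
\item On seeing a $*$ for the $T$-th time, it stops and outputs $*$.
\item If it reaches the end without stopping, it outputs $1$ if all children are $1$, and $*$ otherwise.
\end{itemize}
An OR gate does the same with $0$ and $1$ exchanged. We set $f(x)=0$ if the root has value $0$, and $f(x)=1$ otherwise.

By induction, if $V_v(x)\ne*$, then $V_v(x)$ is the Boolean value of $v$ for every way of resolving the ties. In particular, $f$ agrees with $F\circ\Maj_m$ unless the root has value $*$.

\medskip\noindent\emph{Sensitivity.}
Since $m$ is even, the ties of two adjacent inputs can be resolved so that all majorities agree. So a single flip cannot change any $V_v$ from $0$ to $1$ or from $1$ to $0$.

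We claim that if $v$ has height at most $h$ and $V_v(x)=*$, then at most $mT^h$ single flips change $V_v$. This is clear for a leaf. For an AND gate, let $S$ be the set of children with value $*$ that the scan saw, so that $|S|\le T$. All other scanned children have value $1$. A flip that changes no child in $S$ can only turn one of these other children into $*$, or change a child that was not scanned. In either case the output remains $*$. So the number of flips that change $V_v$ is at most $T\cdot mT^{h-1}$. The argument for OR gates is symmetric.

An input at which the root has value $1$ has no sensitive coordinates for $f$. An input at which it has value $*$ has at most $mT^d$. Thus $f$ is $k$-self-bounding with $k=mT^d$, which satisfies the stated bound.

\medskip\noindent\emph{Error.}
Let $s_v=\Pr[V_v=*]$ and $\eta_h=4(3L+4)^h/\sqrt m$, so that $\eta_d\le2\eps\le1$. We prove by induction on $h\le d$ that every node of height at most $h$ satisfies
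\begin{equation}\label{eq:star}
s_v\le\eta_h\,\pi_v(1-\pi_v).
\end{equation}
For a leaf, $\pi_v=1/2$ and $s_v=\binom m{m/2}2^{-m}\le1/\sqrt m$.

For the inductive step it suffices, by symmetry, to treat an AND gate. Its children depend on disjoint blocks and so are independent. Index them by $j$, and put $\pi=\pi_v=\prod_j\pi_j$ and $\eta=\eta_{h-1}\le1/(3L+4)$. The probability $b_j=\Pr[V_j=1]$ satisfies $\pi_j-s_j\le b_j\le\pi_j$. Let $\Lambda=\sum_j(1-\pi_j)$. Then $\Lambda\le\ln(1/\pi)\le L$, and also
$$\Lambda\le\pi\ln\frac1\pi+(1-\pi)\ln\frac1\pi\le(L+1)(1-\pi).$$

The gate can output $*$ in two ways. The first is that no child is $0$ and some child is $*$. Since $\eta\Lambda\le1$, the probability of this event is
\begin{align*}
\prod_j(b_j+s_j)-\prod_jb_j&\le\pi\Big(\prod_j\big(1+\eta(1-\pi_j)\big)-\prod_j\big(1-\eta(1-\pi_j)\big)\Big)\\
&\le\pi\big(e^{\eta\Lambda}-1+\eta\Lambda\big)\le3\eta\pi\Lambda\le3(L+1)\,\eta\,\pi(1-\pi).
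\end{align*}
The second is that at least $T$ children have a value other than $1$, and the first $T$ of them all have value $*$. Condition on the set of children whose value is not $1$. Each child $j$ in this set is then independently equal to $*$ with probability
$$\frac{s_j}{1-b_j}\le\frac{s_j}{1-\pi_j}\le\eta .$$
So the second event has probability at most $\eta^T\le\eta2^{1-T}\le\eta\tau/2\le\eta\,\pi(1-\pi)$. Adding the two bounds proves \eqref{eq:star}. At the root we obtain $s_v\le\eta_d/4\le\eps/2$.
\end{proof}

We apply the lemma to the formulas given by the average-case depth hierarchy theorem.

\begin{theorem}[{\cite[Thm.~1]{RST15}}]\label{th:rst}
Fix $d\ge2$. For infinitely many $n$ there is a monotone read-once formula $F$ of depth $d+1$ on $n$ variables with the following property. Every circuit of depth at most $d$ and size at most $2^{n^{1/(6d)}}$ agrees with $F$ on at most a $\frac12+n^{-\Omega(1/d)}$ fraction of the inputs.
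\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:ac0}]
Apply Lemma~\ref{lem:simulation} to the formula $F$ of Theorem~\ref{th:rst} with $\eps=1/\log_2n$. The resulting function $f$ is $k$-self-bounding for $k=\lceil C_d(\log_2n)^{3d+5}\rceil$, where $C_d$ depends only on $d$. For a suitable $c_d>0$, the size bound in Theorem~\ref{th:ac0} is at most $2^{n^{1/(6d)}}$.

Suppose that a depth-$d$ circuit of this size agrees with $f$ on a $\frac12+\alpha$ fraction of the inputs. Then it agrees with $F\circ\Maj_m$ on at least a $\frac12+\alpha-\eps$ fraction. A uniform input can be generated by choosing $b\in\zo^n$ and $r^1,\dots,r^n\in\Maj_m^{-1}(0)$ uniformly and independently, and complementing $r^i$ exactly when $b_i=1$. The value of $F\circ\Maj_m$ on this input is $F(b)$.

By averaging, we can fix $r^1,\dots,r^n$ so that the agreement does not decrease. Every input of the circuit is then a literal in $b$. We obtain a circuit of no greater depth or size that agrees with $F$ on at least a $\frac12+\alpha-\eps$ fraction of the inputs. By Theorem~\ref{th:rst}, $\alpha\le\eps+n^{-\Omega(1/d)}=o(1)$.
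\end{proof}

\end{document}
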